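# Complexity and Fluctuations of the Pruned-Enriched Rosenbluth Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The pruned-enriched Rosenbluth method (PERM) and its flat histogram version approximate Feynman–Kac measures by depth-first branching. They are self-interacting: a particle is copied or killed according to the weight that earlier particles left at its level. We prove complexity bounds for these algorithms without any forgetting assumption.

For rules that keep the weights within constant factors of the running estimates, $n$ tours give a mean relative error $O(\sqrt{\kappa/n})$. Here $\kappa$ sums the suprema of the normalized Feynman–Kac semigroup over the $k$ levels. If the positive values of each potential have bounded ratios, the expected work per histogram cell is $O(n+k\kappa\log^2 n)$. For the same rules, and with no boundedness assumption, polynomially many tours suffice at all levels if and only if polynomially many particles suffice for the corresponding mean field method. For the simplest rule we prove a functional central limit theorem, which holds up to depths $k=o(n)$ when $\kappa$ and the variance are of order $k$. We apply the bounds to self-avoiding walks, including Grassberger's original binary rule, and to counting the words accepted by an automaton.

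**Key words:** Self-interacting processes, Feynman–Kac semigroups, pruning and enrichment, martingale limit theorems, approximate counting.

**AMS Subject Classification:** Primary 65C05, 60F17; Secondary 60J85, 68W20, 82B41.

## 1 Introduction

### 1.1 Feynman–Kac measures and self-interacting algorithms

Let $S_0=\{o\},S_1,\dots,S_k$ be measurable spaces, $L_l$ a Markov transition from $S_{l-1}$ into $S_l$, and $G_l\ge0$ a potential on $S_l$. The associated Feynman–Kac measures are
$$\gamma_0=\delta_o,\qquad \gamma_l=\gamma_{l-1}Q_l,\qquad Q_l(f)=L_l(G_lf).$$
We assume $0<Z_l:=\gamma_l(1)<\infty$. The laws $\pi_l=\gamma_l/Z_l$ solve a nonlinear equation $\pi_l=\Phi_l(\pi_{l-1})$.

Mean field particle methods solve this equation with errors that are often polynomial in the depth $k$ [1, 6, 9, 21]. They store a whole population, whose size must be chosen in advance. Interacting Markov chain Monte Carlo methods [4, 5, 10] remove the second constraint: each level samples from the occupation measure of the previous one, and the estimates can be refined indefinitely.

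The central limit theorem of Bercu, Del Moral and Doucet [4] shows what this costs. The variance created $l$ levels upstream is multiplied by $\binom{2l}{l}\sim4^l/\sqrt{\pi l}$. Unless the semigroup forgets quickly, the variance is exponential in $k$. Related losses appear in [3] and, for sequential diffusions, in [22]. One would like an algorithm that is driven by its own occupation measures and still has the guarantees of the mean field method.

We show that an older algorithm has them. Grassberger's PERM [12] and the flat histogram version of Prellberg and Krawczyk [19] are standard tools of polymer physics; see the review [14]. They use the past only to choose the size of the weights. To our knowledge, no bound polynomial in the depth has been proved for their error or their running time.

The closest analysis we know concerns the particle cascade [18], whose running averages are taken over arrivals instead of tours. Its authors prove unbiasedness and a mean square error of order $1/n$ with depth-dependent constants. They also observe that its population can explode when the order of the particles is preserved. Polynomial guarantees are known for the breadth-first "go with the winners" scheme [1] and for random walks on the search tree tuned in stages [20].

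There are three difficulties. The variance of PERM can be exponential in $k$ even on the simplest models. A heavy tour raises its own thresholds. Finally, an underestimated threshold triggers a burst of copies. Our main observation is that earlier tours enter the thresholds linearly, so only their expectation is needed to bound the variance of a later tour.

Some ingredients have precedents. Our second moment recursion is related to those of [6, 21]. Tail conditions on density ratios govern importance sampling [7] and have been used for particle methods [11]. The logarithmic bound on the number of copies resembles the analysis of online sampling in [8].

Sections 1.2 and 1.3 define the algorithm and the parameters. Section 2 states the results, and section 3 illustrates them. Section 4 analyzes one tour. Sections 5 to 7 prove the theorems, and the appendix proves the lower bounds.

### 1.2 Description of the PERM methodology

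Passing to path space, we assume that a state $y\in S_l$ determines its predecessor $y^-\in S_{l-1}$. Each $S_l$ is partitioned into finitely many *cells*. PERM uses one cell per level, and the flat histogram version uses several.

The algorithm keeps a counter $\Sigma_c$, initially zero, for each cell $c$. For $m=1,2,\dots$, the $m$-th *tour* is the call Visit$(0,o,1)$ of the following procedure.

**Visit$(l,x,W)$.**

1. If $W=0$, return. Otherwise record the *particle* $(x,W)$ and add $W$ to the counter $\Sigma_c$ of the cell containing $x$. If $l=k$, return.
2. Compute the threshold $\tau=\Sigma_c/m$ and a new weight $W'=w(W,\tau)>0$.
3. Draw $N=\lfloor W/W'+U\rfloor$, with $U$ uniform on $[0,1]$.
4. Repeat $N$ times: draw $y\sim L_{l+1}(x,\cdot)$ and call Visit$(l+1,y,W'G_{l+1}(y))$.

Apart from running sums, only the current branch is stored. The measurable function $w$ is the *rule*. Throughout, we assume that for some $A\ge1$ and $\lambda\in[0,1]$,
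$$W'\le A\tau+\lambda W,\qquad W/W'\le\tfrac12+AW/\tau. \tag{1.1}$$
A *window rule* satisfies $\tau/A\le W'\le A\tau$, and hence (1.1) with $\lambda=0$. There are three main examples.

- The *rounding rule* $W'=\tau$ is a window rule with $A=1$.
- The rule of [19], without its cap on the number of copies, takes $W'=\tau$ if $W<\tau$ and $W'=W/\lfloor W/\tau\rfloor$ otherwise. It is a window rule with $A=2$.
- The *binary rule* of [12] takes $W'=W/2$ if $W>c_+\tau$, $W'=2W$ if $W<c_-\tau$, and $W'=W$ otherwise, where $0<c_-<c_+$. It satisfies (1.1) with $\lambda=1/2$.

We do not treat state-dependent caps, or variants that force the copies to take distinct steps.

Let $I_m^l$ be the set of particles of tour $m$ at level $l$. We write $X_i,W_i,\tau_i,W_i',N_i$ for the variables of particle $i$. For $f$ on $S_l$ and a cell $c\subset S_l$, put
$$T_m(f)=\sum_{i\in I_m^l}W_if(X_i),\qquad \gamma_l^n(f)=\frac1n\sum_{m\le n}T_m(f),\qquad Z_c^n=\gamma_l^n(1_c).$$
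Let $\Sigma_c(n)=nZ_c^n$ be the counter after $n$ tours, and let $\mathcal N_n$ be the number of calls to Visit in these tours.

### 1.3 Notation and conventions

For a cell $c\subset S_l$, let $Z_c=\gamma_l(1_c)$, and set $z(x)=Z_c$ for $x\in c$. Let $\mathcal C$ be the set of cells, of all levels, with $Z_c>0$. The other cells almost surely receive no particle and are ignored. We write $\pi_c$ for $\pi_l$ conditioned on $c$. For $1\le j\le l$, define on $S_j$
$$P_{j,l}f=G_j\,Q_{j+1}\cdots Q_l(f),\qquad H_{j,c}(y)=\frac{z(y^-)\,P_{j,l}1_c(y)}{Z_c}.$$
Note that $\gamma_{j-1}L_jP_{j,l}=\gamma_l$. With one cell per level, $H_{j,c}$ is the density of the level $j$ marginal of $\pi_l$ with respect to the predictor $\pi_{j-1}L_j$. Writing $\|\cdot\|$ for the supremum norm, set
$$\kappa=\max_{l}\ \max_{c\subset S_l}\ \sum_{j=1}^l\|H_{j,c}\|\ \ge1 .$$
To handle $\lambda>0$, put
$$\theta_l=\lambda\max_{c\subset S_l}\|H_{l,c}\|,\qquad \Theta_0=1,\qquad \Theta_l=1+\theta_l\Theta_{l-1},\qquad \Theta=\max_l\Theta_l .$$
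For window rules, $\Theta=1$. Finally, set
$$m_0=2A\Theta\kappa,\qquad s^2(f)=\sum_{j=1}^l\gamma_{j-1}\Big(z\,L_j\big[(P_{j,l}f)^2\big]\Big).$$
If $|f|\le1_c$, then
$$s^2(f)\le Z_c\sum_{j=1}^l\gamma_{j-1}L_j(H_{j,c}\,P_{j,l}1_c)\le\kappa Z_c^2. \tag{1.2}$$
The letter $C$ denotes a universal constant, which may change between lines.

## 2 Main theorems

The algorithm uses none of the parameters of section 1.3.

**Theorem 2.1.** *Assume $\kappa<\infty$. For every $n\ge1$, $l\le k$ and bounded $f$ on $S_l$,*
$$\mathbb E\,|\gamma_l^n(f)-\gamma_l(f)|\le\sqrt{\frac{2A\Theta}{n}}\;s(f)+\frac{2m_0}{n}\,\gamma_l(|f|).$$
*In particular, for every $c\in\mathcal C$,*
$$\mathbb E\,|Z_c^n/Z_c-1|\le3\sqrt{m_0/n}. \tag{2.1}$$

With one cell per level and $\pi_l(f)=0$, the quantity $s^2(f)/Z_l^2$ is the asymptotic variance of the usual multinomial particle method [9, Chapter 9].

The theorem also gives a sampler. Select a particle of $c$ with probability proportional to its weight. Its law is within total variation distance $3\sqrt{m_0/n}$ of $\pi_c$. Indeed, for $0\le f\le1_c$ and $\hat f=\gamma_l^n(f)/Z_c^n$, with $0/0=0$, unbiasedness gives $\mathbb E\hat f-\pi_c(f)=\mathbb E[\hat f(1-Z_c^n/Z_c)]$.

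**Theorem 2.2.** *Assume that the ratio of any two positive values of the same potential is at most $\varrho<\infty$, and put $\Lambda_n=\log(3An\varrho)$. Then*
$$\mathbb E\,\mathcal N_n\le CA\,|\mathcal C|\,\Big(n+k\Lambda_n\min\{n,\ m_0\Lambda_n\}\Big).$$

For a fixed window rule with one cell per level, a mean relative error $\varepsilon$ therefore costs
$$O\big(k\kappa\,\varepsilon^{-2}+k^2\kappa\log^2(2\kappa\varrho/\varepsilon)\big) \tag{2.2}$$
calls on average. The next result shows that (2.1) has no mean square analogue. It also shows that no algorithm improves the first term of (2.2), and that the second is a real start-up cost.

**Proposition 2.3.** *Use one cell per level and the rounding rule. Let the steps be independent Bernoulli variables with parameter $p\le1/4$.*

1. *If $G_l$ is the $l$-th step, then $\kappa=k/p$ and $\operatorname{Var}(\gamma_k^n(1)/Z_k)\ge(p^{-k}-1)/n^2$.*
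2. *In this model, let $\varepsilon\le1/4$. Consider any algorithm that learns about the transitions only by sampling them. Suppose that it estimates $Z_k$ to relative error $\varepsilon$ with probability at least $3/4$, for both parameters $p$ and $p(1+4\varepsilon/k)$. Then, under $p$, it takes at least $k\kappa/(64\varepsilon^2)$ samples on average.*
3. *If instead $G_1$ is the first step, $G_l=1$ for $l\ge2$, $k\ge3$ and $p\le1/(64k)$, then $\mathbb E\,\mathcal N_n\ge k^2\kappa/C$ for all $n\ge2/p$.*

We next remove all boundedness assumptions. With $y_j$ the ancestor of $y$ at level $j$, define
$$\delta(n)=\max_{c\in\mathcal C}\mathbb E|Z_c^n/Z_c-1|,\qquad \omega(t)=\max_{c,\,j}\ \pi_c\{y:\ H_{j,c}(y_j)>t\}.$$
The *mean field version* of the algorithm starts $n$ roots together and proceeds level by level. It uses the same rule, with the threshold $\tau=Z_c^n$ computed from the whole population.

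**Theorem 2.4.** *For any model, any window rule, any $t>0$ and any $n\ge1$,*
$$\delta(n)\le2k\,\omega(t)+7|\mathcal C|\sqrt{At/n}. \tag{2.3}$$
*Conversely, for $1\le n_1<n$,*
$$\omega(t)\le\delta(n)+2|\mathcal C|\,\delta(n_1)+\frac{n_1}{n}+\frac{2An^2}{n_1t}. \tag{2.4}$$
*Consequently, for a fixed window rule and any family of models, the following are equivalent.*

1. *There is a polynomial $p$ such that PERM satisfies $\delta(n)\le\varepsilon$ for all $\varepsilon\in(0,1)$ and all $n\ge p(|\mathcal C|,1/\varepsilon)$.*
2. *The same holds for the mean field version.*
3. *There is a polynomial $q$ such that $\omega(q(|\mathcal C|,1/\varepsilon))\le\varepsilon$ for all $\varepsilon\in(0,1)$.*

By Theorem 2.2, polynomially many tours take polynomially many calls when $\log\varrho$ is polynomial.

Finally we describe the fluctuations under the rounding rule. Fix a cell $c\subset S_l$ and a function $f$ with $|f|\le1_c$, and let $\phi_j=P_{j,l}f/Z_c$. Let $\varsigma(r)=\{r\}(1-\{r\})/r\in[0,1]$, where $\{r\}$ is the fractional part and $\varsigma(0)=1$. Put $r(o)=1$ and $r(x)=z(x^-)G_j(x)/z(x)$ for $x\in S_j$. Define
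$$v_j=z\,\Big[L_j(\phi_j^2)-(1-\varsigma(r))\,(L_j\phi_j)^2\Big],\qquad \sigma^2=\sum_{j=1}^l\gamma_{j-1}(v_j).$$
By (4.2) below, $\sigma^2Z_c^2$ is the variance of a tour run with the exact thresholds $\tau=z(x)$. By (1.2), $\sigma^2\le\kappa$.

**Theorem 2.5.** *Use the rounding rule. Let the model, its depth, $c$ and $f$ depend on $n$, with $\kappa<\infty$, $\sigma>0$ and $\kappa^3/(n\sigma^4)\to0$. Then the process*
$$t\longmapsto\frac1{\sigma Z_c\sqrt n}\sum_{m\le nt}\big(T_m(f)-\gamma_l(f)\big)$$
*converges in law to a standard Brownian motion. Moreover,*
$$\frac1{n\sigma^2Z_c^2}\sum_{m\le n}\big(T_m(f)-\gamma_l^n(f)\big)^2\longrightarrow1\quad\text{in probability.}$$

Thus the self-interaction leaves no trace in the limit, and the factors $\binom{2l}{l}$ of [4] are absent. Error bars computed as if the tours were independent are asymptotically correct. When $\kappa$ and $\sigma^2$ are of order $k$, the hypothesis is $k=o(n)$. We make no claim of accuracy for $n\ll\kappa$.

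## 3 Illustrations

### 3.1 Models without forgetting

If $H_{j,c}\le B$ for all $j$ and $c$, then $\kappa\le Bk$. This requires no contraction. For example, take one cell per level, $G_l\equiv1$, and let $f$ be a centered function of the first step with variance one. The asymptotic variance given by [4] is then $\sum_{l<k}\binom{2l}{l}$. For PERM, $\kappa=s^2(f)=k$.

### 3.2 Self-avoiding walks

Let $S_l$ consist of the $l$-step self-avoiding walks from the origin of $\mathbb Z^d$, $d\ge2$, together with dead states of zero potential. The transition $L_l$ moves to a uniformly chosen free neighbor, and $G_l$ is the number of choices that were available. Then $Z_l$ counts the walks, and $\varrho\le2d$. Use one cell per level and put
$$b_k=\max_{i+j\le k}\frac{Z_iZ_j}{Z_{i+j}}.$$
This is the reciprocal of the parameter used by Randall and Sinclair [20].

A walk of length $j$ has at most $Z_{l-j}$ extensions to length $l$, and $Z_{j-1}\le Z_j$ by [17]. Hence $H_{j,S_l}\le2d\,Z_{j-1}Z_{l-j}/Z_l\le2d\,b_k$, and $\kappa\le2dk\,b_k$.

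For the binary rule, use $G_1=2d$, $G_l\le2d-1$ for $l\ge2$, and $Z_i\ge d^i$. These give
$$\Theta_l\le2\sum_{i=0}^l\Big(d-\frac12\Big)^i\frac{Z_{l-i}}{Z_l}\le2b_k\sum_{i\ge0}\Big(1-\frac1{2d}\Big)^i=4d\,b_k .$$
For $d\ge5$, Hara and Slade [13] proved that $Z_l/\mu^l$ has a positive finite limit, where $\mu$ is the connective constant. Thus $b_k$ is bounded, and Theorems 2.1 and 2.2 give the following.

**Corollary 3.1.** *Fix $d\ge5$ and any of the three rules of section 1.2. PERM estimates the number of $k$-step self-avoiding walks with mean relative error $\varepsilon$ after $O(k/\varepsilon^2)$ tours. The expected number of calls is $O(k^2\varepsilon^{-2}+k^3\log^2(2k/\varepsilon))$. In every dimension, the cost is polynomial in $k$, $b_k$ and $1/\varepsilon$.*

For $d\le4$, the conjectured asymptotics of $Z_l$ would make $b_k$ polynomial in $k$. We do not prove this.

### 3.3 Words accepted by an automaton

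Consider a nondeterministic automaton on $\{0,1\}$ with $q$ ordered states and one initial state. Let $\mathcal L_l(s)$ be the set of words of length $l$ that can lead to $s$. A particle carries a word $u$ and a state $s$, and its cell is $(l,s)$. It moves by appending a uniformly chosen pair $(a,s')$. The potential is $2q$ if $s$ is the least state reachable by $u$ that has an $a$-transition to $s'$, and is zero otherwise.

Each word of $\mathcal L_l(s)$ has exactly one history of positive weight ending in $s$, obtained by reading backwards. Hence $Z_{(l,s)}=|\mathcal L_l(s)|$.

Take $c=(l,s'')$ and a step of positive potential from $(j-1,s)$ along $(a,s')$. Let $\mathcal U$ be the set of words of length $l-j$ that lead from $s'$ to $s''$. Then $P_{j,l}1_c\le2q|\mathcal U|$ at the new state. Concatenation around the letter $a$ maps $\mathcal L_{j-1}(s)\times\mathcal U$ injectively into $\mathcal L_l(s'')$. Therefore $H_{j,c}\le2q$ and $\kappa\le2qk$. Also $\varrho=1$ and $|\mathcal C|\le qk+1$.

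**Corollary 3.2.** *With a fixed window rule, flat histogram PERM estimates each $|\mathcal L_k(s)|$ with mean relative error $\varepsilon$ in $O(q^2k^2\varepsilon^{-2}+q^2k^3\log^2(2qk/\varepsilon))$ calls on average. Each call takes $O(q^2)$ arithmetic operations.*

The existence of a polynomial approximation scheme for this problem was a long-standing question, settled in [2]. The faster scheme of [16] also uses canonical histories, and we do not improve its running time. The corollary shows that the general-purpose algorithm of section 1.2 already solves the problem, while storing one branch and $O(qk)$ counters.

## 4 Analysis of a single tour

### 4.1 A multilevel martingale expansion

Label the potential particles by words $(m,a_1,\dots,a_l)$. Attach to each label independent randomness that generates its variable $U$ and the states of its children. Since $W\le m\tau$, condition (1.1) gives
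$$W/W'\le\tfrac12+Am, \tag{4.1}$$
so each tour has boundedly many particles.

The search visits the particles of one level in lexicographic order. The threshold $\tau_i$ involves only particles of the same level that come no later than $i$. By induction, for $i\in I_m^l$, the variables $X_i,W_i,\tau_i,W_i'$ depend only on the randomness of labels of level less than $l$ in tours $1,\dots,m$.

We may therefore reveal the process either tour by tour, and level by level within each tour, or level by level across all tours. In both orders, the broods of the particles of the current level are conditionally independent.

For $i\in I_m^{j-1}$ with children at $Y_{i,1},\dots,Y_{i,N_i}$, and $\phi$ on $S_j$, let
$$\xi_i(\phi)=W_i'\sum_{a\le N_i}\phi(Y_{i,a})-W_i\,L_j\phi(X_i).$$
The variable $N_i$ has conditional mean $\rho_i=W_i/W_i'$ and conditional variance $\rho_i\varsigma(\rho_i)$. Hence $\xi_i(\phi)$ is conditionally centered, and
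$$\mathbb E[\xi_i(\phi)\xi_i(\psi)\mid\text{past}]=W_iW_i'\Big[L_j(\phi\psi)-(1-\varsigma(\rho_i))\,L_j\phi\,L_j\psi\Big](X_i). \tag{4.2}$$
This is at most $W_iW_i'L_j(\phi\psi)(X_i)$ if $\phi=\psi$ or if $\phi,\psi\ge0$. Telescoping over the levels gives
$$T_m(f)-\gamma_l(f)=\sum_{j=1}^l\ \sum_{i\in I_m^{j-1}}\xi_i(P_{j,l}f). \tag{4.3}$$
In particular, for $f$ nonnegative or $\gamma_l$-integrable,
$$\mathbb E[T_m(f)\mid\text{tours }1,\dots,m-1]=\gamma_l(f). \tag{4.4}$$

### 4.2 A second moment estimate

If $\kappa<\infty$, the weights in any given tour are bounded, so all moments below exist.

**Proposition 4.1.** *Assume $\kappa<\infty$ and $m\ge m_0$. For every level $l$, cell $c\subset S_l$ and bounded $\phi\ge0$ on $S_l$,*
$$\mathbb E\big[T_m(\phi1_c)\,T_m(1_c)\big]\le(1+m_0)\,Z_c\,\gamma_l(\phi1_c), \tag{4.5}$$
*and, if $l<k$,*
$$\mathbb E\sum_{i\in I_m^l}W_iW_i'\,\phi(X_i)\le2A\Theta_l\,\gamma_l(z\phi). \tag{4.6}$$
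*Consequently, for bounded $f$ on $S_l$,*
$$\mathbb E\big[(T_m(f)-\gamma_l(f))^2\big]\le2A\Theta\,s^2(f). \tag{4.7}$$

**Proof.** We use induction on $l$. At the root, $W=\tau=1$ and $W'\le A+\lambda\le2A$, so both bounds hold.

Assume (4.6) at all levels below $l$. By (4.2), (4.3) and the orthogonality of the increments,
$$\begin{aligned}
\operatorname{Cov}\big(T_m(\phi1_c),T_m(1_c)\big)&\le2A\Theta\sum_{j=1}^l\gamma_{j-1}\Big(z\,L_j\big[P_{j,l}(\phi1_c)\,P_{j,l}1_c\big]\Big)\\
&=2A\Theta Z_c\sum_{j=1}^l\gamma_{j-1}L_j\big(H_{j,c}\,P_{j,l}(\phi1_c)\big)\ \le\ m_0Z_c\,\gamma_l(\phi1_c).
\end{aligned}$$
This proves (4.5).

A particle of tour $m$ in $c$ has threshold at most $(\Sigma_c(m-1)+T_m(1_c))/m$. By (4.4),
$$\mathbb E[\Sigma_c(m-1)\,T_m(\phi1_c)]=(m-1)Z_c\,\gamma_l(\phi1_c).$$
This is the only place where the earlier tours intervene, and only their mean is used. Adding (4.5) and summing over the cells, we obtain
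$$\mathbb E\sum_{i\in I_m^l}W_i\tau_i\,\phi(X_i)\le\frac{m+m_0}{m}\,\gamma_l(z\phi)\le2\gamma_l(z\phi).$$

Conditioning on level $l-1$ and using (4.6) there, we also have
$$\lambda\,\mathbb E\sum_{i\in I_m^l}W_i^2\phi(X_i)=\lambda\,\mathbb E\sum_{i\in I_m^{l-1}}W_iW_i'\,L_l(G_l^2\phi)(X_i)\le2A\Theta_{l-1}\theta_l\,\gamma_l(z\phi).$$
The last step uses $\lambda z(y^-)G_l(y)\le\theta_lz(y)$. Since $W'\le A\tau+\lambda W$, the last two displays give (4.6) at level $l$.

Finally, (4.7) follows from (4.2), (4.3) and (4.6). ∎

## 5 Proof of the error and running time bounds

**Proof of Theorem 2.1.** By (4.4), each tour $m<m_0$ satisfies $\mathbb E|T_m(f)-\gamma_l(f)|\le2\gamma_l(|f|)$. The centered contributions of the remaining tours are martingale differences. By (4.7), their sum has second moment at most $2A\Theta\,n\,s^2(f)$. This proves the first bound.

With (1.2), it gives (2.1) for $n\ge m_0$. For $n<m_0$, the left side of (2.1) is at most $2$. ∎

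**Proof of Theorem 2.2.** The potentials are bounded, so $\kappa<\infty$. Let $J_c$ be the sum of $W_i/\tau_i$ over the particles of $c$ in the first $n$ tours, with $\tau_i$ defined by the same formula at level $k$. By the second inequality of (1.1),
$$\mathbb E\,\mathcal N_n\le n+\tfrac12\,\mathbb E\,\mathcal N_n+A\sum_{c\in\mathcal C}\mathbb EJ_c .$$
Since $\mathcal N_n$ is bounded, it suffices to estimate $\mathbb EJ_c$.

Group the tours into the blocks $B_0=\{1\}$ and $B_b=(2^{b-1},2^b]$, for $1\le b\le\bar b=\lceil\log_2n\rceil$. Let $\Sigma_i$ be the value of the counter just after $W_i$ is added. Then $J_c\le\sum_b2^bD_b$, where $D_b$ is the sum of $W_i/\Sigma_i$ over the particles of $c$ in block $B_b$.

We first give a crude bound on $D_b$. These blocks contain fewer than $2n$ tours, so $W'\ge W/(3An)$ by (4.1). Since $Z_c\le\prod_{j\le l}\|G_j\|$, every particle of $c\subset S_l$ has weight at least $w_c=Z_c(3An\varrho)^{-k}$. The first particle ever to reach $c$ has $W_i/\Sigma_i=1$. Every later one has $W_i/\Sigma_i\le\log(\Sigma_i/(\Sigma_i-W_i))$. Telescoping gives
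$$D_b\le1+\log\big(1+\Sigma_c(2^b)/w_c\big). \tag{5.1}$$

For $b\ge1$, let $E_b=\{\Sigma_c(2^{b-1})\ge2^{b-2}Z_c\}$, and let $E_0=\emptyset$. Condition on the tours before $B_b$.

- On $E_b$, we have $D_b\le(\Sigma_c(2^b)-\Sigma_c(2^{b-1}))/\Sigma_c(2^{b-1})$. This has conditional mean at most $2$.
- Off $E_b$, the conditional mean of $\Sigma_c(2^b)$ is at most $2^bZ_c$. By (5.1) and Jensen's inequality, that of $D_b$ is at most $Ck\Lambda_n$.

It remains to bound $\mathbb P(E_b^c)$. Let $m=2^{b-1}\ge4m_0$. The tours with index in $[m_0,m]$ contribute to $\Sigma_c(m)$ a sum with mean at least $3mZ_c/4$. By (4.7) and (1.2), its variance is at most $mm_0Z_c^2$. The other tours contribute nonnegative amounts. Chebyshev's inequality gives $\mathbb P(E_b^c)\le32m_0/2^b$, and this bound is trivial for the remaining $b$. Therefore
$$\mathbb EJ_c\le\sum_{b\le\bar b}\Big(2^{b+1}+Ck\Lambda_n\min\{2^b,32m_0\}\Big)\le Cn+Ck\Lambda_n\min\{n,m_0\Lambda_n\}.\qquad∎$$

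## 6 Proof of the polynomial criterion

**Proof of (2.3).** Fix $c\subset S_l$ and $j\le l$. Write $H=H_{j,c}$ and $\phi=P_{j,l}1_c/Z_c$, so that $\phi(y)=H(y)/z(y^-)$ and $\gamma_{j-1}L_j\phi=1$. Split $\phi=\phi1_{H\le t}+\phi1_{H>t}$ in the expansion (4.3), summed over the first $n$ tours. The second part contributes at most
$$2n\,\gamma_{j-1}L_j(\phi1_{H>t})\le2n\,\omega(t)$$
in $L^1$.

For the first part, fix a cell $c'\subset S_{j-1}$ and a block $B_b$. Let $\Xi$ be the sum of $\xi_i(\phi1_{H\le t})$ over the particles of $c'$ whose tour lies in $B_b\cap[1,n]$. Reveal all tours up to level $j-1$. By (4.2) and $W'\le A\tau$, the conditional variance of $\Xi$ is at most $At\,\mathsf X\mathsf Y$, where
$$\mathsf X=\frac{\Sigma_{c'}(2^b)}{2^{b-1}Z_{c'}},\qquad \mathsf Y=\sum_{m\le2^b}T_m(L_j\phi).$$
By (4.4), $\mathbb E\mathsf X=2$ and $\mathbb E\mathsf Y=2^b$. The inequalities of Jensen and Cauchy–Schwarz give
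$$\mathbb E|\Xi|\le\mathbb E\sqrt{At\,\mathsf X\mathsf Y}\le\sqrt{2At\,2^b}.$$
The sum over $b\le\bar b$ is at most $7\sqrt{Atn}$. There are at most $|\mathcal C|$ pairs $(j,c')$ and at most $k$ values of $j$. Dividing by $n$ proves (2.3). ∎

**Proof of (2.4).** Keep the same notation. Let $B=\{H>t\}\subset S_j$ and $p=\pi_c\{y_j\in B\}$. Let $R$ be the contribution to $Z_c^n/Z_c$ of the particles in tours $n_1<m\le n$ whose ancestor at level $j$ lies in $B$. Put $V=Z_c^n/Z_c-R\ge0$. By (4.4), $\mathbb EV=1-p(1-n_1/n)$. Hence
$$\delta(n)\ge\mathbb E[(1-V)1_{R=0}]\ge p-\frac{n_1}n-\mathbb P(R>0). \tag{6.1}$$

Let $E$ be the event that $Z_{c'}^{n_1}\ge Z_{c'}/2$ for all cells $c'\subset S_{j-1}$. Then $\mathbb P(E^c)\le2|\mathcal C|\,\delta(n_1)$. On $E$, a particle at level $j-1$ in one of the tours $n_1<m\le n$ has $W'\ge n_1z(X)/(2An)$. On that event, the expected number of children landing in $B$ is therefore at most
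$$\frac{2An}{n_1}\cdot n\,\gamma_{j-1}\Big(\frac{L_j1_B}{z}\Big)\le\frac{2An^2}{n_1t}\,\gamma_{j-1}L_j\phi=\frac{2An^2}{n_1t}.$$
If no such child exists, then $R=0$. Substituting in (6.1) proves (2.4). ∎

**End of the proof of Theorem 2.4.** Note that $k\le|\mathcal C|$. Statement 3 implies statement 1 by (2.3), on choosing $t$ with $\omega(t)\le\varepsilon/(4|\mathcal C|)$. Conversely, assume statement 1. In (2.4), take
$$n_1=\lceil p(|\mathcal C|,8|\mathcal C|/\varepsilon)\rceil,\qquad n=\lceil4n_1/\varepsilon\rceil,\qquad t\ge8An^2/\varepsilon .$$
This gives statement 3.

The expansion (4.3), summed over the roots, and unbiasedness also hold for the mean field version. The proof of (2.3) applies to it with a single block and $\mathsf X=Z_{c'}^n/Z_{c'}$. In the proof of (2.4), let $R$ involve all roots and define $E$ with $Z_{c'}^n$. This event is determined by level $j-1$, and on it $W'\ge z(X)/(2A)$. We obtain
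$$\omega(t)\le(1+2|\mathcal C|)\,\delta(n)+2An/t .$$
Statements 2 and 3 are thus equivalent in the same way. ∎

## 7 Proof of the central limit theorem

Here $W'=\tau$ and $m_0=2\kappa$. Since $\sigma^2\le\kappa$, the hypothesis of Theorem 2.5 implies
$$\kappa=o(n),\qquad \kappa^2=o(n\sigma^2),\qquad \kappa^{3/2}\sqrt n=o(n\sigma^2). \tag{7.1}$$
We first show that the thresholds seen by the particles are accurate. Let $e_i=|\tau_i/z(X_i)-1|$. Let $e_i^-$ be the same quantity for the parent of $i$, with $e_i^-=0$ at the root.

**Lemma 7.1.** *For $m\ge m_0$, $j<k$ and bounded $\psi\ge0$ on $S_j$,*
$$\mathbb E\sum_{i\in I_m^j}W_i\,(e_i+e_i^-)\,\psi(X_i)\le C\sqrt{\kappa/m}\;\gamma_j(\psi).$$

**Proof.** For a particle of tour $m$ in a cell $c'$,
$$e_i\le\Big|\frac{\Sigma_{c'}(m-1)}{mZ_{c'}}-1\Big|+\frac{T_m(1_{c'})}{mZ_{c'}}.$$
The first term depends only on earlier tours. By (2.1), its mean is at most $3\sqrt{m_0/m}+1/m$, and we apply (4.4). The second term is handled by (4.5), which gives the factor $(1+m_0)/m$. Summing over $c'$ proves the bound for $e_i$.

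For $e_i^-$, condition on level $j-1$ and apply the bound for $e_i$ at that level to $Q_j\psi$. ∎

**Proof of Theorem 2.5.** The tours $m<m_0$ satisfy
$$\sum_{m<m_0}\mathbb E|T_m(f)-\gamma_l(f)|\le4\kappa Z_c=o(\sigma Z_c\sqrt n).$$
They are therefore negligible in both assertions. By (4.3), it remains to study
$$M_t^n=\frac1{\sigma\sqrt n}\sum_{m_0\le m\le nt}\ \sum_{j=1}^l\ \sum_{i\in I_m^{j-1}}\xi_i(\phi_j).$$
Order the labels by tour, then by level, then lexicographically, and give absent labels a zero increment. This is a martingale difference array.

We apply [15, Theorem VIII.3.33]. It gives convergence to Brownian motion if the conditional Lindeberg condition holds and the sum of the conditional variances up to time $t$ tends to $t$ in probability. Below, $t$ is fixed, and $\sum_i$ denotes the triple sum above.

*The conditional variances.* Let $V_i$ be the conditional variance of $\xi_i(\phi_j)$, and put $h_j=L_jP_{j,l}1_c/Z_c$. Then $\gamma_{j-1}(h_j)=1$ and
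$$0\le v_j\le z\,L_j(\phi_j^2)\le\|H_{j,c}\|\,h_j. \tag{7.2}$$
The function $\varsigma$ is continuous and satisfies $|r\varsigma'(r)|\le5/4$ away from the integers. It is thus bounded and Lipschitz in $\log r$. If $\tau_i^-$ denotes the threshold of the parent, then
$$\frac{W_i}{\tau_i}=r(X_i)\,\frac{\tau_i^-/z(X_i^-)}{\tau_i/z(X_i)} .$$
It follows that $|\varsigma(W_i/\tau_i)-\varsigma(r(X_i))|\le C(e_i+e_i^-)$. This also holds at the root, where both sides vanish. By (4.2) and (7.2),
$$|V_i-W_iv_j(X_i)|\le C\Delta_i,\qquad \Delta_i:=W_i(e_i+e_i^-)\,\|H_{j,c}\|\,h_j(X_i).$$
Lemma 7.1 and (7.1) give
$$\mathbb E\sum_i\Delta_i\le C\kappa\sum_{m\le nt}\sqrt{\kappa/m}=o(n\sigma^2). \tag{7.3}$$

Next, $P_{j',j-1}h_j=P_{j',l}1_c/Z_c$ for $j'<j$. With (7.2), the computation in (1.2) yields $s^2(v_j)\le\kappa\|H_{j,c}\|^2$. By (4.7),
$$\sum_{j=1}^l\mathbb E\Big|\sum_{m_0\le m\le nt}\big(T_m(v_j)-\gamma_{j-1}(v_j)\big)\Big|\le\kappa\sqrt{2\kappa nt}=o(n\sigma^2).$$
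Since $m_0=o(n)$, we conclude that
$$\frac1{n\sigma^2}\sum_iV_i\longrightarrow t\quad\text{in }L^1. \tag{7.4}$$

*The Lindeberg condition.* Call $i$ good if $e_i\le1$ and $e_i^-\le1$. This is a predictable property. If $i$ is not good, then $V_i\le C\Delta_i$, so these particles are negligible by (7.3).

For a good particle, $\tau_i|\phi_j|\le2\kappa$ on its possible children. Also $W_ih_j(X_i)\le2H_{j-1,c}(X_i)\le2\kappa$ for $j\ge2$, while $W_ih_1(o)=1$ at the root. Hence $V_i\le4\kappa^2$. Write
$$\xi_i(\phi_j)=(N_i\tau_i-W_i)\,L_j\phi_j(X_i)+\tau_i\sum_{a\le N_i}\big(\phi_j(Y_{i,a})-L_j\phi_j(X_i)\big).$$
The first term is bounded by $2\kappa$ and has conditional second moment at most $V_i$. Given $N_i$, the second is a sum of independent centered variables bounded by $4\kappa$. The conditional mean of $N_i(N_i-1)$ is at most $\rho_i^2$, so the second term has conditional fourth moment at most $3V_i^2+16\kappa^2V_i$. Thus
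$$\mathbb E[\xi_i(\phi_j)^4\mid\text{past}]\le C\kappa^2V_i .$$
By (7.4) and (7.1), the normalized fourth moments of the good particles sum to $O(\kappa^2/(n\sigma^2))=o(1)$. This proves the Lindeberg condition, and $M^n$ converges to Brownian motion.

*The empirical variance.* By (7.4), $\mathbb E[M^n]_t\to t$. The largest jump of $M^n$ on $[0,t]$ is therefore bounded in $L^2$. For martingales that converge in law and whose largest jumps are bounded in $L^1$, the quadratic variations converge jointly [15, Theorem VI.6.26 and Corollary VI.6.30]. Hence $[M^n]_1\to1$ in probability.

This is the second assertion with $\gamma_l(f)$ in place of $\gamma_l^n(f)$. Changing the centering alters the sum of squares by $n(\gamma_l^n(f)-\gamma_l(f))^2=O_{\mathbb P}(\sigma^2Z_c^2)$, which is negligible. ∎

## Appendix

### Proof of Proposition 2.3

*Assertion 1.* We have $Z_l=p^l$ and $\|H_{j,c}\|=1/p$, so $\kappa=k/p$. In the first tour, $\tau=W$ at every visited level, so each particle has one child and keeps its weight. At level $k$, the variable $T_1(1)/Z_k$ thus has variance $p^{-k}-1$. The tours are uncorrelated by (4.4), and the bound follows.

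*Assertion 2.* Let $p'=p(1+4\varepsilon/k)\le1/2$. The two values of $Z_k$ have ratio at least $1+4\varepsilon$, so the algorithm distinguishes $p$ from $p'$ with probability at least $3/4$. The relative entropy between its two transcripts is therefore at least $\frac12\log3\ge\frac12$. Each sample contributes at most
$$\frac{(p'-p)^2}{p'(1-p')}\le\frac{32p\,\varepsilon^2}{k^2}.$$
By the chain rule, the expected number of samples is at least $k^2/(64p\varepsilon^2)$.

*Assertion 3.* Here $\kappa=1/p+k-1\le2/p$. Let $m$ be the first tour to survive level 1. With probability at least $1/3$, we have $1/(2p)\le m\le2/p$. Condition on such a value, so that $m\ge32k$.

In tour $m$, the first particle at any level $1\le j<k$ has exactly $m$ children. The first particle at level $j$ thus has weight $m^{1-j}$. Let $y_{j,l}$ be the total weight of its descendants at level $l\ge j$. They form an initial segment of that level, so their thresholds are at most $y_{j,l}/m$. By (4.2), $(y_{j,l})_{l\ge j}$ is a martingale with
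$$\mathbb E\,y_{j,l+1}^2\le(1+1/m)\,\mathbb E\,y_{j,l}^2 .$$
Its relative variance is at most $e^{1/32}-1$. Hence $m^{j-1}y_{j,l}\in[\frac12,\frac32]$ with probability at least $6/7$.

For $1\le j<l$, it follows that $y_{j,l}\ge2y_{j+1,l}$ with probability at least $5/7$. In that case, the particles between the two initial segments satisfy
$$\sum_i\frac{W_i}{\Sigma_i}\ge\frac{y_{j,l}-y_{j+1,l}}{y_{j,l}}\ge\frac12 .$$
These sets of particles are disjoint for different $j$. A particle has $mW_i/\Sigma_i$ children on average, so level $l+1$ receives at least $5m(l-1)/14$ calls on average. Summing over $l<k$ completes the proof. ∎
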